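# The √(n/k) Price of Limited Interviews: Two-Sided Regret in Matching Markets with a Known Layer Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirfakhar et al. showed that a few interviews per round make the regret of learning a stable matching independent of the horizon. Their bounds carry a polynomial factor in the market size, and we ask how much of it adaptive interviewing can remove. We study $\alpha$-reducible markets with $n$ agents and $m$ firms whose layers follow a known order of the agents, such as serial dictatorships. Let $H$ be the largest sum of inverse squared gaps that an agent faces among the firms left by earlier agents. With $k\ge2$ interviews per agent and round, the minimax two-sided regret (the largest regret of an agent or firm) is $\tilde\Theta(\sqrt{n/k}\,H)$, provided that $m>n$ and that $n/k$ and $H/m$ exceed a constant. The lower bound holds for centralized policies and firms with known preferences, even when each agent has at most one difficult comparison to make. The upper bound is attained by a centralized algorithm that knows neither the gaps nor the horizon.

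## 1 Introduction

In a two-sided market, a matching is stable when no agent and firm would both rather be with each other [2]. Bandit learning in matching markets asks how much reward is lost when preferences must first be learned from noisy samples [3, 4]. Mirfakhar, Wang, Xu, Beyhaghi and Hajiesmaili [1] added interviews to this model: each agent samples $k$ firms per round and applies to one of them. With $k=2$ and round-robin exploration, they obtain time-independent regret $O(nm^2\Delta^{-2})$ in the centralized setting, where $\Delta$ is a minimum gap. Their decentralized bounds for $\alpha$-reducible markets add up the learning costs of successive layers.

**A missing ingredient: knowing which comparison matters.** In a layered market, each agent only has to find its best firm among those that earlier agents leave. Let $H$ be the cost of the hardest of these problems. If agents knew which firms would be left, they could all interview simultaneously and finish in $\tilde O(H)$ rounds. Without that knowledge there are two obvious strategies. Waiting for earlier agents takes $\tilde O(nH)$ rounds. Preparing for every possibility, as round-robin does, takes $\tilde O(m/(k\Delta^2))$ rounds. For $k=2$, either can exceed $H$ by a factor of order $n$.

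**The setting in brief.** We use the interview model of [1] and assume that the order of the layers is known. We call such markets *ordered*. Since the guarantees of [1] are intended for both sides, we measure the largest regret of any agent or firm.

**The question and its obstacles.** *Can adaptive interviews reduce the regret of the market to the learning cost of a single agent?* A lower bound must rule out policies that guess which comparisons will matter and work on many layers at once. An algorithm must cope with the fact that one early mistake can change the relevant comparison of every later agent.

| Method | Markets | Regret |
|---|---|---|
| Centralized round-robin, $k=2$ [1] | General | $O(nm^2\Delta^{-2})$ |
| Uniform interviews (baseline) | Ordered | $\tilde O(m/(k\Delta^2))$ |
| One layer at a time (baseline) | Ordered | $\tilde O(nH)$ |
| Centralized algorithm, Theorem 4.1 | Ordered | $\tilde O\big(H/k+\sqrt{nH/k}/\Delta\big)\le\tilde O(\sqrt{n/k}\,H)$ |
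| Lower bound, Theorem 3.1 | Ordered | $\Omega(\sqrt{n/k}\,H)$ |

*Table 1: Summary of bounds. The gap in the first row is that of [1], which is at most ours. $\tilde O$ hides logarithms of $m$ and $H$. Parameter ranges are given in the theorems.*

**Contributions.** For ordered markets we determine the worst-case overhead up to logarithmic factors.

▶ *A lower bound for every policy.* Two-sided regret $\Omega(\sqrt{n/k}\,H)$ is unavoidable when $m>n$ and $n/k$ and $H/m$ exceed a constant (Theorem 3.1). The bound holds for a planner that sees every sample, so deferral, public feedback and multiple applications cannot remove it.

▶ *A matching centralized algorithm.* For $2\le k\le n$, regret $\tilde O(\sqrt{n/k}\,H)$ is achievable in every ordered market (Theorem 4.1). For $k=2$, the bound is never worse than either baseline, and it can be smaller than both by a factor $\sqrt n$, up to logarithms.

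## 2 Model and Preliminaries

There are agents $a_1,\dots,a_n$ and a set $\mathcal F$ of $m\ge n$ firms. Each pair $(a,f)$ has two distributions on $[0,1]$, with mean $u_{a,f}$ for the agent and $u_{f,a}$ for the firm. Each participant's means are distinct. A firm is *certain* if it knows its means.

**Decision process.** A round has two stages.

▶ *Interviews.* Each agent interviews at most $k$ distinct firms. Every interview gives both parties an independent sample from their distributions.

▶ *Applications.* Each agent applies to a firm it has just interviewed. Each firm hires one applicant or defers. Matched participants receive fresh samples as rewards, and the others receive zero.

A *centralized* policy sees all samples and makes all decisions. It can simulate any decentralized policy.

**Ordered markets.** A market is *$\alpha$-reducible* if every submarket with both sides nonempty contains an agent and a firm that rank each other first [6]. Put $A_1=\mathcal F$, let $f_j$ be the favorite firm of $a_j$ in $A_j$, and put $A_{j+1}=A_j\setminus\{f_j\}$.

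**Definition 2.1.** An $\alpha$-reducible market is *ordered* if each $f_j$ prefers $a_j$ to $a_{j+1},\dots,a_n$.

The pairs $(a_j,f_j)$ are then the layers of the market, and they form its unique stable matching $\mu$. The policy knows the indexing of the agents, but not the firms $f_j$. Every *serial dictatorship*, in which all firms rank the agents by index, is ordered.

For $f\in A_j\setminus\{f_j\}$, let $\Delta_{j,f}=u_{a_j,f_j}-u_{a_j,f}$. Define
$$
\Delta=\min_{j,f}\Delta_{j,f},\qquad H=\max_j\sum_{f\in A_j\setminus\{f_j\}}\Delta_{j,f}^{-2}.
$$
Thus $H$ is the best-arm identification complexity [5] of the hardest layer. It satisfies $\max\{m-1,\Delta^{-2}\}\le H\le m\Delta^{-2}$.

**Two-sided regret.** Let $\mu_t$ be the matching in round $t$, and give an unmatched participant utility zero. For an agent or firm $v$, set
$$
R_v(T)=\sum_{t\le T}\mathbb E\big[u_{v,\mu(v)}-u_{v,\mu_t(v)}\big],\qquad R(T)=\max_v R_v(T).
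$$
Let $U(T)$ be the expected number of rounds $t\le T$ with $\mu_t\ne\mu$. Then $R(T)\le U(T)$.

**Example 2.2 (One difficult comparison among many).** Take firms $z_0,\dots,z_n$. Agent $a_j$ values $z_0,\dots,z_j$ at nearly $1/2$ and the others below $1/4$. At its turn exactly two of $z_0,\dots,z_j$ remain: $z_j$ and one vacancy passed down by its predecessors. So $a_j$ has one difficult comparison to make, but any of $j$ firms could be involved in it.

## 3 A Lower Bound for Every Policy

We arrange for a single vacancy to travel through the market along a hidden path.

**The construction.** Fix an even width $w$, a depth $D$, and permutations $\sigma_1,\dots,\sigma_D$ of $[w]$. Fix $0<\varepsilon\le1/8$, $0<\gamma\le1/100$, and distinct numbers $\varepsilon_1,\dots,\varepsilon_w\in[\varepsilon,2\varepsilon]$.

The firms are $z_{s,i}$, for levels $0\le s\le D$ and $i\in[w]$, together with a firm $g$. For every $(s,i)\ne(0,1)$ there is an agent $a_{s,i}$ whose *home* is $z_{s,i}$. These agents are ordered lexicographically and followed by a last agent $y$. To reach $n$ agents, put extra agents first, each with a new home. This uses $n+1$ firms, and we add more to reach $m$. All distributions are Bernoulli, with the following means.

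- Every agent other than $y$ values its home at $1/2$.
- For $s\ge1$, agent $a_{s,i}$ values $z_{s-1,x}$ at $1/2+\varepsilon_x$ if $\sigma_s(x)=i$, and at $1/2-\varepsilon_x$ otherwise.
- Agent $y$ values $g$ at $1/2$. It values the firms $z_{D,i}$ with $i\le w/2$ at distinct numbers in $[1-\gamma,1]$.
- All other agent means are distinct numbers in $(0,1/4)$. Every agent other than $y$ ranks $g$ last.
- Firm $g$ values $y$ at $1$ and the other agents at distinct numbers below $1/2$. Every other firm ranks the agents in order.

Only the second item depends on the permutations.

**Theorem 3.1.** *There are universal constants $c,C>0$ with the following property. Let $k\ge2$, $n\ge Ck$, $m>n$, $h\ge Cm$ and $T\ge1$. For every centralized policy, even one that knows $T$, $h$ and all firm means, there is an ordered market with $H\le h$ in which*
$$
R(T)\ \ge\ c\min\big\{T,\ \sqrt{n/k}\;h\big\}.
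$$
*In this market each agent has at most one gap $\Delta_{j,f}$ below $1/4$. The same lower bound holds for $U(T)$ in a serial dictatorship.*

*Proof sketch.* Put $x_0=1$ and $x_s=\sigma_s(x_{s-1})$. The vacancy visits the firms $z_{s,x_s}$, and $y$ is matched to $g$ in $\mu$ exactly when $x_D>w/2$. A policy that does not know this bit must harm either $y$ or $g$. Following the vacancy takes about $D/\varepsilon^2$ rounds, while learning all permutations takes about $w/(k\varepsilon^2)$. We show that no combination is substantially faster when $D\approx\sqrt{n/k}$ and $w\approx\sqrt{nk}$. The full proof is in Appendix A. ∎

## 4 Centralized Learning by Forecast and Repair

An early mistake can change every later match, but it changes the *set of remaining firms* by only one swap. The algorithm uses this fact twice: to forecast the sets $A_j$ approximately, and to pass corrections through the market without multiplying them.

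**Algorithmic design.** Let $\kappa=k-1$. Time is divided into epochs indexed by $N=1,2,4,\dots$. Throughout an epoch, each agent interviews and applies to the firm assigned by the previous epoch, and is hired. The first epoch uses an arbitrary matching of all agents.

The other $\kappa$ interviews explore, and only their samples are used. If an agent is asked to explore its assigned firm, one interview serves both purposes.

Put $L=2\ln(2mN)$. If an agent has sampled a firm $s$ times in the current stage, the firm's *index* for that agent is the sample mean plus $\sqrt{L/s}$, or $+\infty$ if $s=0$. Ties are broken by a fixed order.

**Algorithm 1 (epoch $N$).** For each power of two $p$ with $\sqrt{n/\kappa}\le p\le\min\{N,2m\}$, do the following. Set $\ell=\kappa p$ and $q=N/p$. Split the agents into $B=\lceil n/\ell\rceil\le p$ consecutive blocks of size at most $\ell$, and run three stages from scratch.

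1. **Forecast.** In each of $N$ rounds, the agents pick in order the remaining firm of highest index, and each interviews its pick. Let $\hat S_b$ contain the firms that remained at the start of block $b$ in more than $N/2$ of these rounds.
2. **Shortlist.** In each of $4N$ rounds, every agent of block $b$ considers the firms in $\hat S_b$ that it has sampled fewer than $q$ times in this stage. It interviews the $\kappa$ of highest index, or all of them if fewer remain. A firm that reaches $q$ samples receives their mean as its *score*. At the end, the agent *discards* its unscored firms in $\hat S_b$.
3. **Repair.** Run Subroutine 2, which may return a candidate matching.

Finally, compare the candidates one after another, keeping the winner each time. To compare two different candidates, the first agent on which they differ samples each of its two firms $N$ times, and the higher mean wins. The last winner is the new assignment. If there is no candidate, keep the old assignment.

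During repair, an agent may score further firms, each once and from $q$ samples. Let $\Phi_b(S)$ be what is left of $S$ after the agents of block $b$, in order, each take their highest-scoring undiscarded firm, if there is one. Block $b$ is *ready* for $S$ if each of its agents has scored or discarded every firm in $S$. In that case $\Phi_b(S)$ can be computed.

**Subroutine 2 (repair).** Start with $S_b=\hat S_b$ and with every block in its own group. In each of $\lceil\log_2B\rceil$ passes, pair up adjacent groups, leaving at most one over, and merge all pairs simultaneously. A pair whose right group consists of blocks $c,\dots,e$ is merged as follows.

1. Let $Z=\Phi_{c-1}(S_{c-1})$. Abort the run if $|Z\triangle S_c|>2\ell$.
2. Choose sets $S_c=Z^c_0,Z^c_1,\dots,Z^c_{2p}=Z$ such that consecutive sets differ in at most $\kappa$ firms. Define $Z^{b+1}_i=\Phi_b(Z^b_i)$.
3. Run $3p$ steps of $q$ rounds each. For $c\le b\le e$ and $1\le i\le2p$, in step $i+b-c$ every agent of block $b$ scores the firms of $Z^b_i\setminus Z^b_{i-1}$ that it has not yet scored or discarded.
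4. Set $S_b=Z^b_{2p}$ for $c\le b\le e$.

After the last pass, return the picks that the blocks make from their sets $S_b$, provided every agent has a pick.

**Regret guarantee.** The algorithm needs only $n$, $m$, $k$ and the order of the agents. It ignores the firms' samples and never defers.

**Theorem 4.1.** *Let $2\le k\le n$. In every ordered market and for every $T$, Algorithm 1 satisfies*
$$
R(T)\le U(T)=O\!\left(\left(\frac Hk+\frac1\Delta\sqrt{\frac{nH}{k}}\right)\log(mH)\log^2m\right).
$$
*In particular, $U(T)=O\big(\sqrt{n/k}\;H\log(mH)\log^2m\big)$.*

*Proof sketch.* The forecast error grows only when an agent passes over its stable partner for a firm that is truly available to it. This happens $O(LnH)$ times in total, so each $\hat S_b$ is wrong about $O(LnH/N)$ firms. For a suitable $p$ this is at most $\ell$, and no agent discards its stable partner. Each $\Phi_b$ is non-expansive, so corrections move through the blocks in a pipeline, $\kappa$ at a time. The full proof is in Appendix B. ∎

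**Conclusion.** In ordered markets, adaptive interviews reduce the overhead over a single agent's learning cost to about $\sqrt{n/k}$. For two-sided regret, in the range of Theorem 3.1, no policy can reduce it further. Appendices C–E discuss optimality, related work and open questions.

## Appendix A. Deferred Proofs from Section 3

Throughout this appendix, $\delta=10^{-4}$. We do not optimize constants.

### A.1 Following a path through random permutations

Let $\sigma_1,\dots,\sigma_D$ be independent uniform permutations of $[w]$, with $w$ even. Put $x_0=1$ and $x_s=\sigma_s(x_{s-1})$. A *query at level $s$* asks whether $\sigma_s(x)=i$. Queries are submitted in batches, each chosen after seeing the answers to earlier batches.

**Lemma A.1.** *Let $D=2r$. Suppose a randomized algorithm submits $r$ batches, and its total number $Q_s$ of queries at each level $s$ satisfies $\mathbb E Q_s\le2\delta w^2$. Then its guess of whether $x_D\le w/2$ is wrong with probability at least $1/4$.*

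*Proof.* We answer the queries by a process that reveals extra information, which the algorithm ignores.

View $\sigma_s$ as a perfect matching between $w$ inputs and $w$ outputs, and call its edges *links*. Output $i$ of level $s$ leads to input $i$ of level $s+1$. An input or output of a level is *free* if its link in that level is not yet known. The *front* is the first level $s$ at which the link of $x_{s-1}$ is unknown.

A batch is handled in two parts. First, process its queries at levels beyond the front, one at a time. If the answer is already recorded or an endpoint is not free, nothing new is revealed. Otherwise:

- (a) Reveal the answer.
- (b) If a free endpoint now has at least $w/12$ negative answers, reveal its link.
- (c) If the level now has at least $w/12$ known links, reveal its whole permutation.

Second, take a *step*. Reveal the link of $x_{s-1}$ at the front $s$, and then follow known links as far as possible. The levels passed by following known links are *skipped*. Reveal all permutations before the new front, which answers the remaining queries of the batch.

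After $r$ batches, keep taking steps without queries until $x_D$ is known.

*Unknown links are nearly uniform.* Condition on the algorithm's coins and on everything revealed. The permutations are then independent, and each is uniform subject to its known links and negative answers.

Just before any query or step, a level that is not fully revealed has more than $11w/12$ free inputs. Each of its free inputs and outputs has fewer than $w/12$ negative answers. We claim that, for a free input $x$ and a free output $i$,
$$
\Pr[\sigma_s(x)=i\mid\text{history}]\le\frac4{3w}.\tag{1}
$$
Take a consistent permutation with $\sigma_s(x)=i$. There are at least $11w/12-1-2w/12=3w/4-1$ other free inputs $x'$ for which exchanging the images of $x$ and $x'$ preserves consistency. The resulting permutation does not map $x$ to $i$, and it determines both $x'$ and the original permutation. So the probability $\pi$ in (1) satisfies $\pi(3w/4-1)\le1-\pi$, which proves the claim.

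*Few links are found by queries.* Let $K_s$ count the links of level $s$ revealed by rules (a)–(c). By (1), rule (a) reveals at most $4\,\mathbb EQ_s/(3w)$ links in expectation. Each negative answer has two endpoints, so rule (b) reveals at most $24Q_s/w$. Rule (c) multiplies the count by at most $12$. Hence
$$
\mathbb EK_s\le12\left(\tfrac43+24\right)\frac{\mathbb EQ_s}{w}\le608\,\delta w.
$$

*Few levels are skipped.* Fix a level $s'$. Just before a step at level $s<s'$, let $Y$ count the free outputs of level $s$ from which known links lead through level $s'$. By (1), this step skips $s'$ with conditional probability at most $4Y/(3w)$.

Each counted output leads to a distinct known link of level $s'$. Such a link is never counted at a later step, because the outputs on its path at levels $s+1,\dots,s'$ are not free. So the values of $Y$ over all steps sum to at most $K_{s'}$, and
$$
\Pr[s'\text{ is skipped}]\le\tfrac43\cdot608\,\delta<\tfrac1{12}.
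$$

*The guess often fails.* Let $J$ be the number of skipped levels. Markov's inequality gives $\Pr[J\ge r]\le1/6$. With probability at least $3/4$, therefore, $J<r$ and level $D$ is not skipped. In that case there are $D-J>r$ steps, and the last is at level $D$.

Thus, with probability at least $3/4$, a step at level $D$ is taken after the guess has been made. This event is determined just before that step. By (1), the step lands in the guessed half of $[w]$ with conditional probability at most $2/3$. The guess is wrong with probability at least $\frac34\cdot\frac13=\frac14$. ∎

### A.2 Properties of the construction

**Lemma A.2.** *Every market of Section 3 is ordered. Each agent has at most one gap below $1/4$, and $H\le\varepsilon^{-2}+16m$. The stable partner of $y$ is $z_{D,x_D}$ if $x_D\le w/2$, and $g$ otherwise.*

*Proof.* A submarket with a single agent or a single firm has a pair of mutual first choices. In any other submarket, the first agent is not $y$, so its favorite firm is not $g$ and ranks it first. Hence the market is $\alpha$-reducible. Since $m>n$, at least two firms remain at each agent's turn, and the same argument shows that the market is ordered.

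The extra agents and the agents of level $0$ take their homes. Suppose that after level $s-1$ the only remaining firm of levels $0,\dots,s-1$ is $z_{s-1,x_{s-1}}$. In level $s$, only $a_{s,x_s}$ prefers this firm to its home. That agent takes it, the others take their homes, and $z_{s,x_s}$ remains. Induction gives the stated partner of $y$.

An agent's only gap that can be below $1/4$ is between its home and the vacancy, and this gap is at least $\varepsilon$. The bound on $H$ follows. ∎

### A.3 Proof of Theorem 3.1

Choose
$$
r=\Big\lfloor\sqrt{\tfrac{\delta n}{3k}}\Big\rfloor,\quad D=2r,\quad w=\frac{kr}\delta,\quad \varepsilon=\sqrt{2/h},\quad \tau=\Big\lfloor\frac{\delta^2}{172\,\varepsilon^2}\Big\rfloor .
$$
For large enough $C$ we have $r,\tau\ge1$, $\varepsilon\le1/8$ and $H\le h/2+16m\le h$. The width $w$ is an even integer. The construction fits, because it needs $(D+1)w\le3kr^2/\delta\le n$ agents. Put $T_0=\min\{T,r\tau\}$ and $\gamma=T_0/(100T)$, and draw the permutations independently and uniformly.

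*From samples to queries.* Call the pairs $(a_{s,i},z_{s-1,x})$ *hidden*. The agent's distribution at a hidden pair is determined by the bit $\beta=\mathbf 1\{\sigma_s(x)=i\}$. All other distributions are fixed.

Call the agent's first $4\tau$ samples at a hidden pair its *prefix*, and let $P_\beta$ be the law of the prefix. The two possible Bernoulli laws of one sample have KL divergence at most $(4\varepsilon)^2/(3/16)\le86\varepsilon^2$. By Pinsker's inequality,
$$
\mathrm{TV}(P_0,P_1)\le\sqrt{172\,\tau\varepsilon^2}\le\delta .
$$
We can therefore write $P_\beta=(1-\delta)G+\delta G_\beta$ for probability laws $G,G_0,G_1$, where $G$ does not depend on $\beta$.

A query algorithm now simulates the policy for $r$ phases of $\tau$ rounds each.

- It marks each hidden pair independently with probability $\delta$, and draws the prefixes of unmarked pairs from $G$.
- Before the first phase, it queries the marked pairs and draws their prefixes from $G_\beta$.
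- Before each later phase, it queries every unqueried hidden pair that has been interviewed more than $\tau$ times.
- It draws samples beyond the prefix of a queried pair from that pair's true distribution.

A pair that is unqueried during a phase has been interviewed at most $2\tau$ times by the end of that phase. Including rewards, it has used at most $4\tau$ samples. So the simulation never lacks a sample, and it has exactly the law of the real process.

An agent has at most $kr\tau$ interviews, so it interviews at most $kr$ firms more than $\tau$ times. Consequently
$$
\mathbb EQ_s\le\delta w^2+wkr=2\delta w^2 .
$$

*From wrong guesses to regret.* Call round $t$ *wrong* if either $x_D\le w/2$ and $\mu_t(y)=g$, or $x_D>w/2$ and $\mu_t(y)\ne g$. For a fixed $t\le T_0$, apply Lemma A.1 to the algorithm that guesses $x_D>w/2$ exactly when $\mu_t(y)=g$. It shows that round $t$ is wrong with probability at least $1/4$.

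Let $v=y$ if $x_D\le w/2$, and $v=g$ otherwise. The stable utility of $v$ is at least $1-\gamma$. Its utility is at most $1/2$ in a wrong round and at most $1$ in any round. Averaging over the permutations,
$$
\mathbb E_\sigma R_v(T)\ge\frac{T_0}{8}-\gamma T\ge\frac{T_0}9 .
$$
Some choice of permutations thus has $R(T)\ge T_0/9$. Since $r\tau=\Omega(\sqrt{n/k}\,h)$, the bound on $R(T)$ follows.

If $g$ is given the common ranking instead, the market is a serial dictatorship with the same stable matching. Every wrong round has $\mu_t\neq\mu$, so some choice of permutations has $U(T)\ge T_0/4$. ∎

The argument uses only that a matched pair has interviewed in that round. It therefore also covers agents that apply to several interviewed firms.

## Appendix B. Deferred Proofs from Section 4

### B.1 Epoch length and concentration

One run of the three stages takes at most $5N+3N\lceil\log_2n\rceil$ rounds. There are $O(\log m)$ runs, and each comparison of candidates takes at most $2N$ rounds. We pad every epoch to length $M=\lambda N$, for a fixed integer $\lambda=O(\log^2m)$.

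Within an epoch, let each pair read its exploration samples from its own i.i.d. sequence. A score requested during repair is the mean of the next $q$ terms after the start of that stage, regardless of when it is requested. So within a run, every $\Phi_b$ is a fixed map, defined on all sets of firms.

Call the epoch *good* if, for every pair and every $s$, each window of $s$ consecutive terms among the first $2M$ has mean within $\sqrt{L/s}$ of the true mean. Hoeffding's inequality and a union bound give
$$
\Pr[\text{epoch }N\text{ is not good}]\le nm(2M)^2\cdot2e^{-2L}\le\frac{\lambda^2}{2m^2N^2}.\tag{2}
$$

**Observation B.1.** *In one forecast or shortlist stage of a good epoch, $a_j$ makes at most $5LH$ interviews with firms of $A_j\setminus\{f_j\}$ whose current index is at least that of $f_j$.*

*Proof.* The index of $f_j$ is at least its true mean. If such a firm $f$ has $s\ge1$ samples, then $2\sqrt{L/s}\ge\Delta_{j,f}$. So $f$ accounts for at most $4L\Delta_{j,f}^{-2}+1\le5L\Delta_{j,f}^{-2}$ such interviews. Sum over $f$. ∎

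### B.2 The repair stage

**Lemma B.2.** *For all sets $S,S'$ of firms, $|\Phi_b(S)\triangle\Phi_b(S')|\le|S\triangle S'|$.*

*Proof.* By composition and the triangle inequality, it suffices to treat one agent and $S'=S\cup\{f\}$ with $f\notin S$. If the agent takes $f$ from $S'$, it leaves $S$, which differs in at most one firm from what it leaves of $S$. Otherwise it makes the same choice from both sets, and the remainders differ only in $f$. ∎

**Lemma B.3.** *Subroutine 2 can always be executed with at most $\kappa$ exploratory interviews per agent and round. Suppose further that sets $A^1,\dots,A^B$ satisfy*
$$
A^1=\hat S_1,\qquad A^{b+1}=\Phi_b(A^b),\qquad |\hat S_b\triangle A^b|\le\ell .
$$
*Then the subroutine does not abort, and it ends with $S_b=A^b$ for every $b$.*

*Proof.* Between passes we maintain two properties: each block $b$ is ready for $S_b$, and $S_{b+1}=\Phi_b(S_b)$ inside each group. Both hold after the shortlist stage.

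Consider a merge. The set $Z$ is computable, and $Z^b_0=S_b$ for $c\le b\le e$. By Lemma B.2, $|Z^b_i\triangle Z^b_{i-1}|\le\kappa$ throughout. So an agent scores at most $\kappa$ firms in a step.

We show by induction on the step number that block $b$ is ready for $Z^b_i$ after step $i+b-c$. The set $Z^b_i$ is known before this step: either $b=c$, or block $b-1$ became ready for $Z^{b-1}_i$ in the preceding step. Block $b$ is already ready for $Z^b_{i-1}$, so scoring the new firms makes it ready for $Z^b_i$. The last step needed has number $2p+e-c\le3p$. After the update, both properties hold for the merged group.

Under the additional assumption, we also maintain $|S_b\triangle A^b|\le\ell$. Lemma B.2 gives $|Z\triangle A^c|\le\ell$. Hence $|Z\triangle S_c|\le2\ell$, and there is no abort. The same lemma shows that each new set $Z^b_{2p}$ differs from $A^b$ in at most $\ell$ firms.

At the end there is a single group, and $S_1=A^1$ has never changed. Therefore $S_b=A^b$ for all $b$. ∎

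### B.3 A successful run

Put
$$
\Lambda=\frac H\kappa+\frac1\Delta\sqrt{\frac{nH}\kappa}.
$$
In this subsection, fix a good epoch with $N\ge20L\Lambda$.

Let $\rho=\Delta\sqrt{nH/\kappa}$. Since $1\le\Delta^2H\le m$ and $\Delta\le1$, we have $1\le\sqrt{n/\kappa}\le\rho\le\min\{m,\Lambda\}$. The algorithm therefore tries the power of two $p\in[\rho,2\rho)$. For this run,
$$
\frac{20LnH}{N}\le\ell,\qquad 5LH\le\kappa N,\qquad q\ge\frac{10L}{\Delta^2}.\tag{3}
$$
These follow from $nH/(\kappa\rho)\le\Lambda$, from $H/\kappa\le\Lambda$, and from $\Lambda/\rho\ge\Delta^{-2}$, respectively. Write $A^b=A_j$, where $a_j$ is the first agent of block $b$.

**Lemma B.4.** *In this run, $\hat S_1=A^1$ and $|\hat S_b\triangle A^b|\le\ell$ for all $b$.*

*Proof.* Both $\hat S_1$ and $A^1$ equal $\mathcal F$. Fix a forecast round. Let $\hat A_j$ be the set remaining at the turn of $a_j$, and let $\hat f_j$ be its pick. Put $d_j=|\hat A_j\setminus A_j|$. Then $d_1=0$, and $|\hat A_j\triangle A_j|=2d_j$ because the two sets have equal size.

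The only firm that can enter the difference $\hat A\setminus A$ at turn $j$ is $f_j$. It enters only if $f_j\in\hat A_j$ and $\hat f_j\ne f_j$. If $\hat f_j\notin A_j$, then $\hat f_j$ leaves the difference at the same time. So $d_{j+1}\le d_j+1$, and an increase requires
$$
f_j\in\hat A_j\quad\text{and}\quad\hat f_j\in A_j\setminus\{f_j\}.
$$
Every increase is thus an interview counted in Observation B.1. There are at most $5LnH$ increases over all agents and rounds. For each $j$, the sum of $|\hat A_j\triangle A_j|$ over the $N$ rounds is therefore at most $10LnH$.

Each firm of $\hat S_b\triangle A^b$ contributes to this sum in at least $N/2$ rounds. Hence $|\hat S_b\triangle A^b|\le20LnH/N\le\ell$ by (3). ∎

**Lemma B.5.** *In this run, no agent $a_j$ discards $f_j$.*

*Proof.* Suppose that $a_j$, in block $b$, discards $f_j$. Then $f_j\in\hat S_b$, and it was interviewed in fewer than $q\le N$ shortlist rounds. In more than $3N$ rounds, $a_j$ therefore interviewed $\kappa$ other firms with index at least that of $f_j$. This makes more than $3\kappa N$ such interviews.

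On the other hand, $|\hat S_b\setminus A_j|\le2\ell$, by Lemma B.4 and because $|A^b\setminus A_j|\le\ell$. Firms outside $A_j$ thus account for at most $2\ell q=2\kappa N$ of these interviews. Firms inside $A_j$ account for at most $5LH\le\kappa N$, by Observation B.1 and (3). This is a contradiction. ∎

**Lemma B.6.** *A good epoch with $N\ge20L\Lambda$ outputs $\mu$.*

*Proof.* In the run above, every score is within $\sqrt{L/q}<\Delta/2$ of its true mean, by (3). By Lemma B.5, $f_j$ is then the highest-scoring undiscarded firm of $a_j$ in $A_j$. So block $b$ picks its stable partners from $A^b$, and $\Phi_b(A^b)=A^{b+1}$. By Lemmas B.3 and B.4, the run returns $\mu$.

Suppose another candidate first differs from $\mu$ at $a_j$. It assigns $a_j$ a firm of $A_j\setminus\{f_j\}$, which is worse than $f_j$ by at least $\Delta$. Since $N\ge q$, that candidate loses its comparison with $\mu$. ∎

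### B.4 Proof of Theorem 4.1

There is a power of two $N_0=O(\Lambda\log(m\Lambda))$ such that $N\ge20L\Lambda$ for all $N\ge N_0$. The epochs up to and including $N_0$ have total length at most $2\lambda N_0$.

For $N\ge N_0$, Lemma B.6 shows that epoch $2N$ plays $\mu$ throughout unless epoch $N$ was not good. By (2),
$$
U(T)\le2\lambda N_0+\sum_{N\in\{N_0,2N_0,4N_0,\dots\}}2\lambda N\cdot\frac{\lambda^2}{2m^2N^2}=2\lambda N_0+O(1).
$$
Finally, $\kappa\ge k/2$, and $\Lambda\le2\sqrt{n/\kappa}\,H$ because $\Delta^{-2}\le H$. Hence $\log(m\Lambda)=O(\log(mH))$, and both stated bounds follow. ∎

## Appendix C. Optimality of the Results

Let $k\ge2$, $n\ge Ck$, $m>n$, $h\ge Cm$ and $T\ge\sqrt{n/k}\,h$. Theorems 3.1 and 4.1 place the minimax value of $R(T)$ over ordered markets with $H\le h$ between
$$
\Omega\big(\sqrt{n/k}\;h\big)\quad\text{and}\quad O\big(\sqrt{n/k}\;h\,\log(mh)\log^2m\big).
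$$
The same holds for $U(T)$ over serial dictatorships.

This is a worst-case statement at a given bound on $H$. We do not claim that Theorem 4.1 is tight for every pair $(H,\Delta)$. The lower bound on $R(T)$ uses one agent and one firm, so it is not a lower bound on agent regret alone.

Our gaps involve only the firms that remain in an agent's layer. The gaps of [1] also involve firms taken by earlier agents, and the agents in our construction have many near-ties of that kind. We do not use the $\Omega(nm\Delta^{-2})$ benchmark stated in [1]. On ordered markets with $m$ and $1/\Delta$ polynomial in $n$, Theorem 4.1 lies below it.

## Appendix D. Related Work

### D.1 Gap-dependent bounds in matching markets

The closest work is [1], which supplies the model and the goal of time-independent regret for both sides. Gaps restricted to the firms left by earlier agents appear in Sankararaman, Basu and Sankararaman [4]. Their bounds, obtained without interviews, sum over earlier agents and grow with $\log T$.

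Basu [7] bounds regret through an admissible gap, with a factor linear in the number of firms. Athanasopoulos, George and Dimitrakakis [8] bound identification time by the largest per-participant sum of truncated inverse squared gaps. That sum includes near-ties anywhere in a preference list, so it can be of order $mH$. Pagare, Bandyopadhyay and Juneja [9] study identification as the error probability tends to zero, whereas our lower bound concerns constant error probability.

### D.2 Scheduling interviews

Ashlagi et al. [10] and Babaioff, Gil and Romm [11] study interviews that reveal match values exactly, with interim stability as the goal. The latter obtain polylogarithmically many rounds in markets that are ex-ante equivalent on both sides. Our results concern worst-case utilities, noisy samples and stability under the true preferences.

### D.3 Sources of the techniques

Lemma A.1 is a query version of pointer chasing [12], and (1) uses a standard switching argument. The forecast stage runs the centralized UCB rule of [3] on interviews, and Observation B.1 is the usual UCB count [13].

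Lemma B.2 expresses the familiar fact that one new position starts one vacancy chain [14]. The related absence of fan-out underlies the square-root parallel algorithms of Mayr and Subramanian [15], in which preferences are known. Correcting a coarse forecast in parallel blocks resembles the parareal method [16].

## Appendix E. Future Directions and Open Questions

- **Unknown layer order.** The lower bound applies to the whole class of $\alpha$-reducible markets, but the algorithm needs the order to form its blocks. Does the same rate hold without it?
- **Agent regret alone.** A planner that ignores firms can protect $y$ by leaving other agents unmatched in rotation. Is agent regret $\tilde O(H)$ achievable in every ordered market?
- **Decentralization.** Can the bound of Theorem 4.1 be attained under the vacancy-only feedback of [1]?
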